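# Exact Simulation of the Bradley–Terry–Luce Projection with Applications to AI Prompt Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

When pairwise preferences among $K$ models violate the Bradley–Terry–Luce (BTL) model, a prompt router can be valued by the scores of their Kullback–Leibler projection onto that model. Each projected score depends on all $\binom K2$ preference probabilities at the prompt. We ask how many comparisons it takes to measure one. If the probabilities lie in $[\delta,1-\delta]$ and the projection weights are uniform or balanced, then $\delta^{-O(1)}$ comparisons suffice on average, **whatever the value of $K$**. They yield a bounded, exactly unbiased estimate of the score, and even a vote distributed exactly as in the projected model. Any method built for BTL feedback can therefore be run on an intransitive judge, and routing policies can be learned with regret $\delta^{-O(1)}\sqrt{Kd\log K/T}$ without a reward model. The main tool is a holomorphic extension of the projection to a neighbourhood whose radius has optimal order and does not depend on $K$.

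## 1 Introduction

A prompt router sends each request to one of $K$ language models. It is usually trained on pairwise votes from human or automated judges. These votes need not follow the BTL model, and may even be cyclic.

Roy, Ren and Yu (2026) deal with this by projecting the preferences at each prompt onto the BTL family. They value a router by the projected scores of the models it selects, and obtain $T^{-1/2}$ regret from $T$ votes using a first-order bias correction. Their guarantee needs a fitted preference model with error $o(T^{-1/4})$ uniformly over prompts, and its constant is exponential in $K$.

The projection describes an idealized judge, who obeys the BTL model and is as close as possible to the real judge. Its votes are never observed, and its opinion on one pair solves a nonlinear system involving every pair. We ask: *can the real judge impersonate the idealized one exactly, and how many calls does that take?* It can, and the number of calls does not grow with $K$.

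### 1.1 Prior Art

Li and Li (2025) derived the influence function used by Roy, Ren and Yu. Frauen et al. (2026) give first-order corrections for other ranking scores. Both rely on estimating preferences as a function of the prompt. For product weights, the *order* of the projected scores is the Borda order (see Siththaranjan et al., 2023). Trading one prompt against another, however, requires their values.

Other work assumes that each context has its own exact BTL model. Gölz, Haghtalab and Yang (2025) show that one vote per context does not identify average scores. Aiyer and Shao (2026) study how many repeated votes per context are needed, and we claim no novelty for the use of repetition. In that setting a score difference is the logit of a single coin, so the difficulty addressed here does not arise.

Exact transformations of unknown coins are called Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). General existence results for several coins (Paes Leme and Schneider, 2023) do not give costs independent of the number of coins. We borrow the races of Dughmi et al. (2017), a merging step found in Stumpf-Fétizon and Gonçalves (2025), and random truncation (Rhee and Glynn, 2015). Our extrapolation is a jackknife, controlled by Markov's polynomial inequality in the spirit of Chen et al. (2024). Section 4.3 uses the Chebyshev and moment-matching method of Wu and Yang (2019).

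Technically, the closest work is Han, Luo and Xu (2026). They analyse BTL estimates through electrical networks and level sets, assuming a bounded score range. We use the same two devices, but need constants that depend on neither the range nor $K$.

### 1.2 Our Contributions

- **Exact simulation.** An unbiased projected score, or an exact projected vote, costs $\delta^{-O(1)}$ comparisons for every $K$ (Theorem 3). Polynomial dependence on $1/\delta$ is necessary for a vote, and unbalanced weights can force a cost exponential in $K$ (Theorem 2).
- **Structure of the projection.** The projection extends holomorphically to a complex neighbourhood whose radius is free of $K$ (Theorem 1).
- **Policy learning.** With repeated votes on a prompt, no reward model is needed and the regret grows as $\sqrt{K\log K}$ (Corollary 1). We also determine, up to constants in the exponent, the regret under any cap on votes per prompt (Theorem 4).

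### 1.3 Roadmap

Section 2 sets up the problem, Section 3 describes the procedure, and Section 4 states its guarantees. Appendix A lists the cited tools, and Appendix B contains the proofs.

### 1.4 Notation

We write $[K]=\{1,\dots,K\}$, $\sigma(z)=1/(1+e^{-z})$, and $\phi_{ab}=\phi_a-\phi_b$ for a vector $\phi$. A $p$-coin is a Bernoulli$(p)$ variable. The positive constants $c,C$ may change from line to line. They depend only on the balance parameter $\Lambda$ defined below, so they are absolute for uniform weights.

## 2 Preliminaries

### 2.1 Problem Setup

Fix a prompt and $K\ge2$ arms. Arm $a$ beats arm $b$ with probability $m_{ab}=1-m_{ba}$, and $m_{aa}=1/2$. Let $\mathcal M_\delta$ be the set of such matrices with entries in $[\delta,1-\delta]$.

The projection uses known symmetric weights $\rho_{ab}>0$. Call them *$\Lambda$-balanced* if $\rho_{ab}\propto\mu_a\mu_b\kappa_{ab}$, where $\mu$ is a positive probability vector and $\kappa$ is symmetric with entries in $[1/\Lambda,1]$ and unit diagonal. Uniform weights have $\Lambda=1$. So do the weights obtained by drawing both arms independently from any distribution.

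The projected scores are the unique real solution (Ford, 1957) of

$$\sum_b\mu_b\kappa_{ab}\{\sigma(\theta_{ab})-m_{ab}\}=0\quad(a\in[K]),\qquad \sum_a\mu_a\theta_a=0.\tag{1}$$

Roy, Ren and Yu normalize by $\theta_1=0$ instead. This changes neither votes nor regret.

### 2.2 Experimentation Strategy

A procedure knows $\delta$ and the weights, and may request several comparisons on the same prompt. If it uses $N$ comparisons, its *cost* is $(\mathbb EN^2)^{1/2}$, which bounds $\mathbb EN$.

Repetition is our one addition to the protocol of Roy, Ren and Yu. Section 4.3 shows that it cannot be avoided once their reward model is dropped.

### 2.3 Regret of a Policy

Prompts $X$ are i.i.d. Both $m$ and the weights may be arbitrary measurable functions of the prompt. Let $\Pi$ be a pointwise measurable class of maps from prompts to $[K]$, with Natarajan dimension $d\ge1$. Value and regret are

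$$Q(\pi)=\mathbb E\,\theta_{\pi(X)}(X),\qquad R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi).$$

A budget of $T$ allows at most $T$ prompts and $T$ comparisons.

## 3 Exact Preference Simulation Strategy

### 3.1 Bias Correction to All Orders

Instead of correcting a fitted model to first order, we correct the all-ties model to every order.

A *configuration* $G=(\mu,u,\omega)$ on a finite set of arms consists of a positive probability vector, a skew matrix with entries in $[-1,1]$, and a symmetric matrix with zero diagonal and entries in $[0,1-1/(2\Lambda)]$. For $-1<t<1$, let $f_a(t)$ be the score of arm $a$ when $m=(1+tu)/2$ and $\kappa=1-t^2\omega$.

For a small constant $\gamma>0$, define coefficients $P_k$ by

$$f_a\big(\tanh(\gamma\operatorname{artanh}w)\big)=\sum_{k\ge1}P_k(G,a)\,w^k.\tag{2}$$

Decrease $\delta$ if necessary so that $\delta\le1/(4\Lambda)$. The true instance then corresponds to

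$$t_*=1-\delta,\quad u=\frac{2m-1}{t_*},\quad \omega=\frac{1-\kappa}{t_*^2},\quad w_*=\tanh(\gamma^{-1}\operatorname{artanh}t_*).\tag{3}$$

### 3.2 Sampling a Small Tournament

To estimate $P_k(G,a)$, create slots $0,\dots,s-1$. Put $b_0=a$ in slot 0, and fill the others with independent arms $b_i\sim\mu$. For each $i<j$, generate an independent sign $U_{ij}=-U_{ji}$ with mean $u_{b_ib_j}$.

Let $\widehat G_s$ be the configuration on the slots with uniform masses, skew matrix $U$, and symmetric matrix $(\omega_{b_ib_j})$. The estimate $P_k(\widehat G_s,0)$ is biased. Lemma 2 supplies deterministic weights $\alpha_{k,s}$ that cancel the bias exactly.

**Algorithm 1 (unbiased score of arm $a$).**

1. Draw $k\ge1$ with probability $(1-w_*)w_*^{k-1}$.
2. Draw $s$ with probability $|\alpha_{k,s}|/\|\alpha_k\|_1$.
3. Generate $\widehat G_s$, obtaining its signs from the judge by Lemma 3(a).
4. Return $Z=\dfrac{w_*}{1-w_*}\,\|\alpha_k\|_1\operatorname{sign}(\alpha_{k,s})\,P_k(\widehat G_s,0)$.

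### 3.3 Recommendation

For each of $M$ prompts $X_i$, draw an arm $A_i$ uniformly and run Algorithm 1 to obtain $Z_i$. Recommend a maximizer $\widehat\pi\in\Pi$ of

$$\widehat Q(\pi)=\frac KM\sum_{i=1}^M\mathbf 1\{\pi(X_i)=A_i\}Z_i.\tag{4}$$

If the budget runs out first, return any policy in $\Pi$.

## 4 Theoretical Guarantees

Unless stated otherwise, we assume the following.

- **(A1) Independence.** Given the past, a comparison of $(a,b)$ at prompt $x$ is an $m_{ab}(x)$-coin.
- **(A2) Positivity.** $m(x)\in\mathcal M_\delta$ for every $x$, where $\delta\le1/8$.
- **(A3) Balance.** The weights are $\Lambda$-balanced at every prompt.

Nothing is assumed about transitivity, or about how preferences vary across prompts. All our upper bounds rest on the next result.

**Theorem 1.** *There is $\eta=\eta(\Lambda)\in(0,1)$ with the following property. For $\delta\in(0,1/2]$, $m\in\mathcal M_\delta$ and $\Lambda$-balanced $(\mu,\kappa)$, consider the polydisc of complex $(m',\kappa')$, with the same symmetries and diagonals, such that*

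$$|m'_{ab}-m_{ab}|<\eta\sqrt{\delta\,m_{ab}m_{ba}},\qquad|\kappa'_{ab}-\kappa_{ab}|<\eta\delta.\tag{5}$$

*For each $K$ and $\mu$, the solution of (1) extends holomorphically to the union of these polydiscs. On the polydisc (5) it satisfies $|\theta_a|\le C\delta^{-1/2}$ and $|\sigma(\theta_{ab})|\le C$.*

### 4.1 Cost Lower Bound

**Theorem 2.** *Suppose a procedure outputs a $\sigma(\theta_{12})$-coin for every $m\in\mathcal M_\delta$.*

*(a) For uniform weights and even $K\ge4$, $\sup_m\mathbb EN\ge c\min\{K,1/\delta\}$.*

*(b) Without (A3), for every $K\ge4$ there are positive weights for which $\sup_m\mathbb EN\ge\frac15(1/\delta-1)^{K-3}$.*

So neither positivity nor balance can simply be dropped. The example in (a) also shows that the radius for $m'$ in Theorem 1 has the best possible order.

### 4.2 Cost and Regret Upper Bounds

**Theorem 3.** *There is a constant $C$ such that the following hold for every $K$, every prompt and all arms $a,b$.*

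*(a) Algorithm 1 has cost at most $\delta^{-C}$, and its output satisfies $\mathbb EZ=\theta_a$ and $|Z|\le\delta^{-C}$.*

*(b) An exact $\sigma(\theta_a-\theta_b)$-coin can be generated at cost at most $\delta^{-C}$.*

Repeated runs are independent. An algorithm designed for BTL feedback can therefore be given the votes in (b). Its guarantees then hold unchanged for the projected scores, and its expected number of comparisons grows by a factor of at most $\delta^{-C}$.

The proof has four steps.

**Step 1: The series converges.** A *tree density of size $v$* is a function of the form

$$(G,a)\mapsto\sum_{b_1,\dots,b_v}\ \prod_{i=1}^v\mu_{b_i}\,x^{(i)}_{b_{p(i)}b_i},\qquad b_0=a.$$

Here $p(i)<i$, and each $x^{(i)}$ is one of $1,u,\omega$ or the entrywise product $u\omega$.

**Lemma 1.** *For small enough $\gamma=\gamma(\Lambda)$, identity (2) holds for $|w|<1$, and $|P_k(G,a)|\le C$ for all $k,G,a$. Moreover, $P_k$ is a linear combination of tree densities of size at most $2k$, with coefficients that do not depend on $G$ or its number of arms.*

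The bound holds for all configurations, including the random ones $\widehat G_s$. No concentration argument is therefore needed.

**Step 2: Sampling bias can be removed exactly.**

**Lemma 2.** *There are numbers $\alpha_{k,s}$, for $s\le256k^4$, such that $\|\alpha_k\|_1\le2$ and, for all $G$ and $a$,*

$$P_k(G,a)=\sum_s\alpha_{k,s}\,\mathbb EP_k(\widehat G_s,0).$$

**Step 3: Two coin transformations.**

**Lemma 3.** *(a) From $p$-coins with $p\in[\delta,1-\delta]$, a sign with mean $(2p-1)/(1-\delta)$ can be generated at cost $C/\delta$.*

*(b) From independent copies of a variable $Y$ with $|Y|\le B$, where $B\ge2$, a $\sigma(\mathbb EY)$-coin can be generated at cost $B^C$.*

**Step 4: Assembly.** By Lemmas 1 and 2, $\mathbb EZ=\sum_kP_k(G,a)w_*^k=\theta_a$ and $|Z|\le C/(1-w_*)$. The tournament needs at most $Ck^8$ signs, so the cost is at most $C\delta^{-1}(1-w_*)^{-8}$. By (3),

$$1-w_*\ge\frac{1-w_*}{1+w_*}=\Big(\frac\delta{2-\delta}\Big)^{1/\gamma}.$$

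This proves (a). For (b), apply Lemma 3(b) to the difference of the outputs for arms $a$ and $b$. Costs multiply up to a factor 2, as shown in Appendix B.5. ∎

**Corollary 1.** *For every budget $T$, the policy of Section 3.3, with a suitable $M$, satisfies*

$$\mathbb ER(\widehat\pi)\le\delta^{-C}\sqrt{Kd\log K/T}.$$

### 4.3 Comparisons per Prompt

Algorithm 1 occasionally spends many votes on one prompt. Some such spending is necessary.

Let $R^*_{T,n}$ be the minimax expected regret with budget $T$ and at most $n$ comparisons on each drawn prompt. The worst case is over all prompt distributions and all preferences satisfying (A2).

**Theorem 4.** *Suppose the prompt space is infinite and $\Pi$ contains the constant policies 1 and 2. Put*

$$\psi=\min\big\{n\sqrt\delta,\ \sqrt{n\delta\log T},\ \log T\big\}.$$

*When $n$ and $T$ exceed a threshold depending on $(K,\delta,d,\Lambda)$,*

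$$e^{-C\psi}\le R^*_{T,n}\le e^{-c\psi}.$$

*Moreover, $R^*_{T,n}=O_{K,\delta,d,\Lambda}(T^{-1/2})$ if $n\ge C\delta^{-1}\log T$. If $n\le c\delta^{-1}\log T$, then $R^*_{T,n}\ge T^{-1/4}$ for large $T$.*

The lower bound uses only exact BTL preferences with two distinct scores. So, up to constants, neither misspecification nor additional arms raise the cap needed for $T^{-1/2}$ regret. For fixed $n$, including $n=1$, the regret does not tend to zero.

## 5 Concluding Discussions

Although the BTL projection is defined by a global system of equations, it can be sampled exactly from a few randomly chosen arms.

The exponent in Theorem 3 is large and unoptimized, so Algorithm 1 is a possibility result rather than a practical design. We do not know whether a projected vote can be produced at cost $O(1/\delta)$, which would match Theorem 2. We also do not know whether, for product weights, Lemma 1 holds with an explicit, moderate $\gamma$.

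## Appendix A: Important Concepts and Cited Results

**(R1)** (Nacu and Peres.) For unknown $p\in[0,1/3]$, a $2p$-coin can be generated from $p$-coins. The number of flips has an exponential tail, uniformly in $p$.

**(R2)** (Markov.) A polynomial $q$ of degree $D$ satisfies $\max_I|q'|\le2D^2|I|^{-1}\max_I|q|$ on any interval $I$.

**(R3)** (Haussler and Long.) The class $\Pi$ has at most $(ejK^2/d)^d$ restrictions to any $j\ge d$ points.

**(R4)** (Chernozhukov et al., Corollary 5.1.) Let a pointwise measurable class with envelope $F$ have $L^2(\nu)$ covering numbers at most $(A/\epsilon)^v$ at radius $\epsilon\|F\|_\nu$, for all finitely supported $\nu$ and all $\epsilon\le1$. Here $A\ge e$ and $v\ge1$. If $\sup_f\mathbb Ef^2\le s^2\le\|F\|_2^2$ and $H=v\log(A\|F\|_2/s)$, then for $M$ i.i.d. observations,

$$\mathbb E\sup_f|\mathbb E_Mf-\mathbb Ef|\le C\Big(s\sqrt{H/M}+\big\|\max_{i\le M}F_i\big\|_2\,H/M\Big).$$

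**(R5)** (Kaufmann et al., Lemma 1.) If every comparison has KL divergence at most $\epsilon$ from one instance to another, then a procedure's binary output has KL divergence at most $\epsilon\,\mathbb EN$. The expectation is under the first instance.

## Appendix B: Proofs and Technical Details

### B.1 Proof of Theorem 1

Let $\theta$ solve (1), and order the arms so that $\theta_1\le\dots\le\theta_K$. Define

$$E_{ab}=e^{-|\theta_{ab}|},\quad J_{ab}=\mu_a\mu_bE_{ab},\quad D_k=\sum_b\mu_bE_{kb},\quad S_k=\sum_{b\le k<a}J_{ab},$$

$$\ell_k=\mu_k/D_k\le1,\qquad\lambda(a,b)=1+\sum_{k\text{ strictly between }a,b}\ell_k.$$

We repeatedly use the identity $E_{ab}=E_{ak}E_{kb}$ for $b\le k\le a$.

The linearization of (1) is $(\mathcal L\phi)_a=\sum_bq_{ab}\phi_{ab}$, where

$$q_{ab}=\mu_a\mu_b\kappa_{ab}\sigma'(\theta_{ab})\in[J_{ab}/(4\Lambda),\,J_{ab}].$$

It maps $\{\phi:\sum\mu_a\phi_a=0\}$ bijectively onto $\{\xi:\sum\xi_a=0\}$. Give these complex spaces the norms

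$$\|\phi\|=\max_{a,b}\frac{|\phi_{ab}|}{\lambda(a,b)},\qquad\|\xi\|_*=\max\Big\{\max_a\frac{|\xi_a|}{\mu_aD_a},\ \max_{k<K}\frac{|\sum_{a>k}\xi_a|}{S_k}\Big\}.$$

For a skew matrix $H$, write $H\mathbf 1$ for its vector of row sums. Then $\sum_{a>k}(H\mathbf 1)_a=\sum_{b\le k<a}H_{ab}$.

**Lemma 4.** *(a) $\lambda(a,b)\le4+3|\theta_{ab}|$ and $\lambda(a,b)\le C\delta^{-1/2}$.*

*(b) If $H$ is skew and $|H_{ab}|\le\mu_a\mu_b\sqrt{\delta m_{ab}m_{ba}}$, then $\|H\mathbf 1\|_*\le C$.*

*(c) If $H$ is skew and $|H_{ab}|\le J_{ab}e^{\lambda(a,b)/2}$, then $\|H\mathbf 1\|_*\le C$.*

*Proof.* Let $V_k=\sum_{b\le k}\mu_b$ and $r_k=\min(V_k,1-V_k)$. Multiply (1) by $\mu_a$, sum over $a>k$, and use $\sigma(-y)\le e^{-y}$. This gives

$$\delta r_k/2\le\sum_{b\le k<a}\mu_a\mu_bm_{ba}\le\Lambda S_k\le\Lambda D_k^2/4.\tag{6}$$

The last step holds because $S_k$ is a product of two sums that add up to $D_k$.

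Let $v_k=\sum_b\mu_bm_{kb}m_{bk}\ge\delta/2$. The $k$th equation in (1) gives

$$\sum_b\mu_bm_{kb}\le\Lambda(V_k+D_k),\qquad\sum_b\mu_bm_{bk}\le\Lambda(1-V_k+D_k).$$

Hence $v_k\le\Lambda(r_k+D_k)$. If $r_k\ge D_k$, apply (6). Otherwise use $\delta v_k\le2v_k^2$. In both cases

$$\delta v_k\le8\Lambda^2D_k^2,\qquad\text{and in particular }D_k\ge c\delta.\tag{7}$$

(a) If the arms with scores in a unit interval have total mass $\nu$, each of them has $D_k\ge\nu/e$. Their $\ell_k$ therefore sum to at most $e$, which gives the first bound.

For $y\in[V_{k-1},V_k]$ we have $\min(y,1-y)\le r_k+D_k$. By (6) and (7), $D_k^2\ge c\delta\min(y,1-y)$. Hence

$$\sum_k\ell_k\le C\delta^{-1/2}\int_0^1\min(y,1-y)^{-1/2}dy\le C\delta^{-1/2}.$$

(b) By Cauchy–Schwarz and (7), $|(H\mathbf 1)_a|\le\mu_a\sqrt{\delta v_a}\le C\mu_aD_a$. For the cut sums, use $\sqrt{\delta m_{ab}m_{ba}}\le m_{ba}$ and (6).

(c) Fix $k$. For $j\ge k$, put $x_j=\mu_jE_{jk}$ and $X_j=\sum_{a\ge j}x_a$. Then $X_j\le E_{jk}D_j$, so $x_j/X_j\ge\ell_j$ and $X_{j+1}\le e^{-\ell_j}X_j$. Thus $e^{\lambda(a,k)-1}\le X_k/X_a$ for $a\ge k$. Since $\sum_ax_aX_a^{-1/2}\le2X_k^{1/2}$,

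$$\sum_{a\ge k}\mu_aE_{ak}e^{\lambda(a,k)/2}\le4\sum_{a\ge k}\mu_aE_{ak}.\tag{8}$$

The same holds for sums over $a\le k$, and together these bound the row sums.

For $b\le k<a$ we have $\lambda(a,b)\le\lambda(a,k+1)+\lambda(k,b)+1$ and $E_{ab}=E_{a,k+1}E_{k+1,k}E_{kb}$. The bound on the cut sum therefore factorizes, and (8) applies to each factor. ∎

**Lemma 5.** $\|\mathcal L^{-1}\xi\|\le C\|\xi\|_*$.

*Proof.* Fix $a_0<a_1$. Let the real vector $g$ solve $\mathcal Lg=\mathbf 1_{a_1}-\mathbf 1_{a_0}$, so that $g$ is the voltage of a unit current between these two arms. By symmetry of $\mathcal L$,

$$(\mathcal L^{-1}\xi)_{a_1}-(\mathcal L^{-1}\xi)_{a_0}=\sum_a\xi_ag_a.$$

Put $W=\sum_{b<a}J_{ab}|g_{ab}|$. It suffices to prove

$$W\le C\lambda(a_0,a_1)\qquad\text{and}\qquad\Big|\sum_a\xi_ag_a\Big|\le5\|\xi\|_*W.\tag{9}$$

*First inequality.* Say that a pair *straddles* $t$ if $t$ lies in the closed interval between its two voltages. The current leaving $\{g>t\}$ is at most 1, and so is the current leaving $\{g\ge t\}$. Hence

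$$\sum_{\{a,b\}\text{ straddling }t}J_{ab}|g_{ab}|\le8\Lambda\qquad\text{for every }t.\tag{10}$$

We bound three kinds of pairs, which together cover all pairs.

(i) *Pairs containing $a_0$ or $a_1$.* These straddle $g_{a_0}$ or $g_{a_1}$, so they contribute at most $16\Lambda$.

(ii) *Pairs containing some $k$ with $a_0<k<a_1$.* Let $p_b=\mu_bE_{kb}/D_k$ and $\Delta=\mathbb E_p|g-g_k|$. Since $(\mathcal Lg)_k=0$ and $q$ is comparable to $J$, both $\mathbb E_p(g-g_k)_+$ and $\mathbb E_p(g-g_k)_-$ are at least $c\Delta$.

One of $\{g\le g_k\}$ and $\{g\ge g_k\}$ has $p$-mass at least $1/2$. So the sum of $p_ip_j|g_{ij}|$ over pairs straddling $g_k$ is at least $c\Delta$. The triangle inequality gives $D_k^2p_ip_j\le J_{ij}$, and (10) then yields $D_k^2\Delta\le C$. Therefore

$$\sum_bJ_{kb}|g_{kb}|=\mu_kD_k\Delta\le C\ell_k.$$

(iii) *Pairs $b<a$ with $a>a_1$.* Fix such an $a$, and let $\beta$ be the distribution on $\{b<a\}$ proportional to $\mu_be^{\theta_b}$. Set $t=g_K$ and $\Delta=\mathbb E_\beta|g-t|$.

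For every $j\ge a$, the vector $(J_{jb})_{b<a}$ is proportional to $\beta$. So the random walk with conductances $q$, started at any $j\ge a$, first enters $\{b<a\}$ with a law within a factor $4\Lambda$ of $\beta$. Since $g$ is harmonic on $\{j\ge a\}$, the value $g_j$ is the mean of $g$ under that law.

Taking $j=K$ gives $\mathbb E_\beta(g-t)_\pm\ge c\Delta$. Taking $j=a$ gives $|g_a-t|\le C\Delta$. Thus $\mathbb E_\beta|g_a-g|\le C\Delta$, while the arms on the opposite side of $t$ from $a$ contribute at least $c\Delta$ to this mean. Hence

$$\sum_{b<a}J_{ab}|g_{ab}|\le C\sum_{b<a:\ \{a,b\}\text{ straddles }t}J_{ab}|g_{ab}|.$$

The level $t$ is the same for every $a$. Summing over $a>a_1$ and using (10) therefore gives a total of at most $C$. Pairs whose lower arm is below $a_0$ are treated symmetrically.

*Second inequality.* Let $\bar g_k=D_k^{-1}\sum_b\mu_bE_{kb}g_b$. Then

$$\Big|\sum_k\xi_k(g_k-\bar g_k)\Big|\le\|\xi\|_*\sum_k\mu_kD_k|g_k-\bar g_k|\le2\|\xi\|_*W.$$

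Summation by parts gives $|\sum_k\xi_k\bar g_k|\le\|\xi\|_*\sum_{k<K}S_k|\bar g_{k+1}-\bar g_k|$.

Let $g^+$ be the mean of $g$ over $a>k$ with weights $\mu_ae^{-\theta_a}$. Let $g^-$ be its mean over $b\le k$ with weights $\mu_be^{\theta_b}$. Both $\bar g_k$ and $\bar g_{k+1}$ are convex combinations of $g^+$ and $g^-$. With $y_k=D_k^{-1}\sum_{a>k}\mu_aE_{ak}$, the weights they put on $g^+$ are $y_k$ and $y_{k+1}+\ell_{k+1}\ge y_k$, respectively.

Writing $\tau_k=y_{k+1}+\ell_{k+1}-y_k$, we obtain

$$S_k|\bar g_{k+1}-\bar g_k|=\tau_kS_k|g^+-g^-|\le\tau_k\sum_{b\le k<a}J_{ab}|g_{ab}|.$$

Since $y_a+\ell_a\le1$, telescoping gives $\sum_{k=b}^{a-1}\tau_k\le\lambda(a,b)$. It remains to show that $\sum_{b<a}J_{ab}|g_{ab}|\lambda(a,b)\le3W$. For $b<k<a$, use $|g_{ab}|\le|g_{ak}|+|g_{kb}|$ together with

$$\ell_k\sum_{b<k}J_{ab}\le J_{ak},\qquad\ell_k\sum_{a>k}J_{ab}\le J_{kb}.$$

This proves (9). ∎

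*Completion of the proof.* Write $h=\kappa'-\kappa$. The vector $\theta+\phi$ solves (1) for $(m',\kappa')$ exactly when $\phi=\mathcal L^{-1}(\xi-\mathcal N(\phi))$, where

$$\xi_a=\sum_b\mu_a\mu_b\big[\kappa'_{ab}(m'_{ab}-m_{ab})+h_{ab}(m_{ab}-\sigma(\theta_{ab}))\big],$$

$$\mathcal N(\phi)_a=\sum_b\mu_a\mu_b\,n_{ab}(\phi_{ab}),\qquad n_{ab}(z)=\kappa'_{ab}[\sigma(\theta_{ab}+z)-\sigma(\theta_{ab})]-\kappa_{ab}\sigma'(\theta_{ab})z.$$

Both are row sums of skew matrices. Since $\delta\le2\sqrt{\delta m_{ab}m_{ba}}$, Lemma 4(b) gives $\|\xi\|_*\le C\eta$.

Let $\epsilon\le1/20$ and $|z|\le\epsilon\lambda(a,b)$. By Lemma 4(a), the point $\zeta=\theta_{ab}+z$ is at distance at least 1 from the poles of $\sigma$. At such points $|\sigma|\le C$ and $|\sigma'|+|\sigma''|\le Ce^{-|\operatorname{Re}\zeta|}$. Therefore

$$|n'_{ab}(z)|\le C(\epsilon+\eta)\,\lambda(a,b)\,e^{\lambda(a,b)/20}E_{ab}.$$

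By Lemma 4(c), $\|\mathcal N(\phi)-\mathcal N(\tilde\phi)\|_*\le C(\epsilon+\eta)\|\phi-\tilde\phi\|$ on the ball of radius $\epsilon$.

Choose $\epsilon$ small, and then $\eta<1/\Lambda$ smaller. By Lemma 5, the fixed-point map is a $\frac12$-contraction of that ball into itself. Its iterates from 0 are holomorphic in $(m',\kappa')$ and converge uniformly. The limit satisfies $|\sigma(\theta_{ab}+\phi_{ab})|\le C$ and, by Lemma 4(a), $|\phi_a|\le C\delta^{-1/2}$.

At real points the solution is real, so it equals the unique projection. A nonempty intersection of two polydiscs is convex and contains a relatively open set of real points. The local extensions therefore agree, by the identity theorem.

It remains to bound $\theta$ itself, which is zero if $\delta=1/2$. Otherwise, for $s\in[\delta,1/2]$, consider the matrix $\frac12+\frac{1-2s}{1-2\delta}(m-\frac12)\in\mathcal M_s$. Its entries have $s$-derivatives of modulus at most 1. Cauchy's estimate on a disc of radius $\eta s/2$ gives $|\partial_s\theta_a|\le Cs^{-3/2}$. Integrating from $s=1/2$ gives $|\theta_a|\le C\delta^{-1/2}$. ∎

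### B.2 Proof of Theorem 2

(a) Split arms $3,\dots,K$ into two groups of size $r=K/2-1$. The first group beats the second with probability $1-\delta$. For $b\ge3$, set $m_{1b}=\frac12+z$ and $m_{2b}=\frac12-z$. All other entries are $\frac12$.

At $z=0$, symmetry gives $\theta_1=\theta_2=0$ and group scores $\pm g$ with $g\ge0$. The equation for an arm in the first group reads

$$\sigma(-2g)=\delta+(2\sigma(g)-1)/r.$$

Hence $\sigma'(g)^2\le e^{-2g}\le2(\delta+1/r)$. The differentiated system is solved by

$$\dot\theta_1=-\dot\theta_2=\varphi:=\frac1{\sigma'(g)+1/(4r)},$$

with all other derivatives zero.

The output probability thus equals $\frac12$ at $z=0$ and has derivative $\varphi/2$. Apply (R5) and let $z\to0$, using $\mathrm{KL}(\frac12,\frac12+y)\sim2y^2$. This gives $\mathbb EN\ge\varphi^2/4\ge c\min\{K,1/\delta\}$.

For $K\ge1/\delta$, Cauchy's estimate also shows that $\sigma(\theta_{12})$ can be holomorphic and bounded by $C$ on $|z|<z_0$ only if $z_0=O(\sqrt\delta)$. At $m_{ab}=\delta$, the singularity of the logit already limits the radius to $\delta$ for two arms. These are the orders in (5).

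(b) Join arms $3,\dots,K$ in a path of unit weights, with each arm beating its predecessor with probability $1-\delta$. Attach arms 1 and 2 to both endpoints with weight $\epsilon$. Give these two arms the preferences used in (a), set all remaining preferences to $\frac12$, and for now give all other pairs weight zero.

At $z=0$, arms 1 and 2 lie midway between the endpoints. The gap $2g$ between the endpoints tends to $(K-3)\log(1/\delta-1)$ as $\epsilon\to0$. The same differentiation gives $\varphi=1/\sigma'(g)\ge e^g$.

By the implicit function theorem, $\varphi$ changes continuously when the zero weights are replaced by a small common positive value. Arms 1 and 2 remain tied at $z=0$, so $\mathbb EN\ge\varphi^2/4$ finishes the proof. ∎

### B.3 Proof of Lemma 1

Take $\gamma=\eta(2\Lambda)/20$. For $|w|<1$, write $\gamma\operatorname{artanh}w=x+iy$, so that $|y|<\gamma$. Put $t=\tanh(x+iy)$, $t_0=\tanh x$ and $\delta_0=(1-|t_0|)/2\ge e^{-2|x|}/2$.

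Since $|\cosh(x+iy)|^2\ge\frac12\cosh^2x$, we have $|t-t_0|\le8\gamma\delta_0$ and $|t^2-t_0^2|\le16\gamma\delta_0$. So the data at $t$ lie in the polydisc (5) around the data at $t_0$, with parameters $\delta_0$ and $2\Lambda$.

By Theorem 1, the left side of (2) is holomorphic in the unit disc and bounded by $Ce^{|x|}\le C|1-w^2|^{-1/2}$. The means of this bound over centred circles are uniformly bounded. Cauchy's formula therefore gives $|P_k|\le C$.

Using $\sum_b\mu_bf_b=0$, rewrite (1) as

$$f_a=2\sum_b\mu_b\Big[t(1-t^2\omega_{ab})u_{ab}+t^2\omega_{ab}\tanh\tfrac{f_{ab}}2+\Big(\tfrac{f_{ab}}2-\tanh\tfrac{f_{ab}}2\Big)\Big].$$

Note that $f(0)=0$. We claim by induction that the coefficient of $t^k$ in $f_a$ is a fixed combination of tree densities of size at most $2k-1$.

The first term has size 1. Each other term adds the vertex $b$ to a product of $j$ earlier coefficients, rooted at $a$ or $b$. In the second term, $j\ge1$ and the orders sum to $k-2$. In the third, $j\ge3$ and the orders sum to $k$. In both cases the size is at most $2k-1$.

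Finally, $P_k$ is a fixed linear combination of the coefficients of $t,\dots,t^k$. ∎

### B.4 Proof of Lemma 2

A tree density of size $v$, evaluated at $(\widehat G_s,0)$, is $s^{-v}$ times a sum over assignments of the vertices $1,\dots,v$ to slots. Group the assignments by the partition they induce on $\{0,\dots,v\}$.

A partition with $j$ blocks besides the root's block arises from $(s-1)\cdots(s-j)$ assignments. These have a common expectation that does not depend on $s$. So the expected density is a polynomial in $1/s$ of degree at most $v$.

Its constant term comes from the partition into singletons. There, distinct edges use conditionally independent signs, so the constant term is the density at $(G,a)$. Thus $\mathbb EP_k(\widehat G_s,0)=q(1/s)$ for a polynomial $q$ with $\deg q\le2k$ and $q(0)=P_k(G,a)$.

Put $s_0=16k^2$, and consider the nodes $1/s$ with $s_0\le s\le s_0^2$. Every point of $I=[0,1/s_0]$ is within $s_0^{-2}$ of a node. By (R2), every polynomial of degree at most $2k$ satisfies

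$$\max_I|q|\le\max_s|q(1/s)|+\tfrac12\max_I|q|.$$

So $q\mapsto q(0)$ has norm at most 2 with respect to the maximum over the nodes. By the Hahn–Banach theorem, it is represented by weights $\alpha_{k,s}$ of $\ell^1$ norm at most 2. They can be found by linear programming. ∎

### B.5 Proof of Lemma 3

Suppose a procedure makes $N'$ calls to a subroutine, each of conditional cost at most $s$. Split the total number of comparisons into its conditional means and a martingale. This shows that the overall cost is at most $s\|N'\|_2+s(\mathbb EN')^{1/2}\le2s\|N'\|_2$.

A *race* between an $\alpha$-coin and a $\beta$-coin repeatedly flips one of the two, chosen uniformly, until a head appears. The identity of the winner is an $\alpha/(\alpha+\beta)$-coin. The number of flips is geometric with mean $2/(\alpha+\beta)$.

(a) Let $\epsilon=\delta/2$.

1. Racing $\epsilon$ against $p$ gives $x=\epsilon/(\epsilon+p)\le1/3$, at cost $C/\delta$.
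2. By (R1) and complementation, we obtain a $(1-2x)$-coin.
3. Racing $1-2x$ against $x$ gives $(1-2x)/(1-x)=1-\epsilon/p$.
4. Multiplying by a fresh $p$-coin gives $p-\epsilon$. In the same way we obtain $1-p-\epsilon$.
5. Racing these two gives $(p-\epsilon)/(1-\delta)$. The corresponding sign has the required mean.

Each stage after the first multiplies the cost by a constant.

(b) Choose $j$ with $B\le2^j<2B$, and put $y=2^{-j}\mathbb EY$. One copy of $Y$ yields a coin with probability $p=(1+y)/2$.

In a Poisson(1) number of flips of this coin, no tail appears with probability $e^{p-1}$, and no head appears with probability $e^{-p}$. Racing these two events gives a $\sigma(y)$-coin at constant cost.

Flipping pairs of $\sigma(y)$-coins until they agree gives a $\sigma(2y)$-coin. Each pair agrees with probability at least $1/2$. Applying this step $j$ times gives a $\sigma(\mathbb EY)$-coin at cost $C^{j+1}$, which is at most a constant power of $B$. ∎

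### B.6 Proof of Corollary 1

Suppose $P$ policies disagree pairwise with probability more than $\epsilon^2$ under some distribution. A sample of $\max(d,\lceil2\epsilon^{-2}\log P\rceil)$ points separates all of them with positive probability. By (R3), $y=P^{1/d}$ satisfies

$$y\le eK^2(1+2\epsilon^{-2}\log y)\le3eK^2\epsilon^{-2}\sqrt y.$$

Hence $P\le(3K/\epsilon)^{4d}$.

The functions $Kz\mathbf 1\{\pi(x)=a\}$ therefore satisfy (R4) with $A=3K$ and $v=4d$. This holds for any envelope $F\ge K|z|$, by reweighting $\nu$ with $F^2$.

Let $B=\delta^{-C}$ bound both $|Z|$ and the cost, and take $M=\lfloor T/(2B)\rfloor$. Regret never exceeds $2B$, so we may assume $M\ge Kd\log K$. With $F=KB$ and $s^2=KB^2$, (R4) gives

$$\mathbb E\sup_\pi|\widehat Q(\pi)-Q(\pi)|\le CB\sqrt{Kd\log K/M}.$$

The regret of the maximizer is at most twice this supremum. By Chebyshev's inequality, the budget runs out with probability at most $2B/T$. This adds at most $4B^2/T$ to the expected regret. ∎

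### B.7 Proof of Theorem 4

Write $L=\log T$. Constants $C'$ may depend on $(K,\delta,d,\Lambda)$.

**Lower bound.** Let arm 1 beat every other arm with probability $p(x)$, and let the other arms tie. Then $\theta_{1b}=\operatorname{logit}p(x)$ for any weights.

Fix an odd $r$ and $\beta\in[4\delta,1/2]$. Set

$$p(\varphi)=\tfrac{\beta+\delta}2+\tfrac{\beta-\delta}2\cos\varphi\ \propto\ |1+qe^{i\varphi}|^2,\qquad q=\frac{\sqrt\beta-\sqrt\delta}{\sqrt\beta+\sqrt\delta}\ge e^{-3\sqrt{\delta/\beta}}.$$

Let $\nu_1$ and $\nu_0$ be the laws of $p(j\pi/r)$ when $j$ is uniform over the even and the odd elements of $\{0,\dots,2r-1\}$, respectively. The two means of $\cos(l\varphi)$ differ by 2 if $l$ is an odd multiple of $r$, and agree otherwise. So $\nu_0$ and $\nu_1$ share their first $r-1$ moments.

The cosine coefficients of $\log p$ are $2(-1)^{l-1}q^l/l$, and those of $-\log(1-p)$ are positive. The mean logits therefore differ by at least $4q^r/r$.

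Let $H_+$ be the equal mixture of $\nu_1$ and the reflection of $\nu_0$ under $p\mapsto1-p$. Let $H_-$ be the reflection of $H_+$. Their mean logits are $\pm\Delta$, where $\Delta\ge2q^r/r$.

Expand the binomial probabilities in powers of $p$. The laws of $n$ votes under $H_+$ and $H_-$ then differ in total variation by at most $\frac12\sum_{l\ge r}\binom nl(2\beta)^l$. This is zero if $r>n$, and at most $2^{-r}$ if $\beta\le r/(12n)$.

Take prompts uniform on a large finite set, with the $p(x)$ drawn independently from $H_+$ or from $H_-$. As the set grows, repeated prompts and the mass of the observed prompts become negligible.

Let $\chi$ be the fraction of prompts that the learner sends to arm 1. Its expected regret is at least $\Delta\,\mathbb E_+(1-\chi)-o(1)$ under $H_+$, and at least $\Delta\,\mathbb E_-\chi-o(1)$ under $H_-$. Hence $R^*_{T,n}\ge\Delta/4$ whenever $T$ times the distance above is at most $1/2$.

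Let $r_0$ be an odd integer in $[2L,2L+2]$, and put $\beta_0=r_0/(12n)$. There are three cases.

- If $\beta_0>1/2$, then $\psi=n\sqrt\delta$. Take $\beta=1/2$ and the odd $r\in\{n+1,n+2\}$.
- If $4\delta\le\beta_0\le1/2$, then $\psi\ge c\sqrt{n\delta L}$. Take $(r,\beta)=(r_0,\beta_0)$.
- If $\beta_0<4\delta$, then $\psi\ge cL$. Use instead the two constant instances $p=\frac12\pm\frac1{8\sqrt T}$. Pinsker's inequality gives regret at least $cT^{-1/2}$.

In each case $R^*_{T,n}\ge e^{-C\psi}$ for large $n$ and $T$. Since $R^*_{T,n}$ is nonincreasing in $n$, the claim for $n\le c\delta^{-1}L$ follows.

**Upper bound.** For each pair, put $x(m_{ab})=(2m_{ab}-1)/(1-2\delta)$. If $x(p)=\cos\varphi$ and $v=p(1-p)$, then

$$\max(\sin^2\varphi,\,2\delta)\le4v\le\sin^2\varphi+4\delta.\tag{11}$$

Also $|\cos(\varphi+i\tau)-\cos\varphi|\le\tau^2+2|\tau\sin\varphi|$ for $|\tau|\le1$. So there is $c_1\in(0,1)$ such that imaginary shifts of all the angles by at most $c_1\sqrt\delta$ stay within (5).

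Shifting contours in the Fourier integrals gives a Chebyshev expansion

$$\theta_a=\sum_{\mathbf j}A_{\mathbf j}\prod_{b<b'}\mathsf T_{j_{bb'}}(x(m_{bb'})),\qquad|A_{\mathbf j}|\le C'e^{-c_1\sqrt\delta|\mathbf j|},$$

where $|\mathbf j|$ is the total degree.

We next estimate a single factor $q(p)=\mathsf T_j(x(p))$ from $sj$ votes, where $s,j\ge1$ are integers. By Hoeffding's orthogonal decomposition, its symmetric unbiased estimator $U$ satisfies

$$\mathbb EU^2=\sum_{l=0}^j\binom{sj}l^{-1}\Big(\frac{q^{(l)}(p)}{l!}\Big)^2v^l.$$

Let $|z-p|=\varrho\sqrt v$, and write $x(z)=\cos(\alpha+i\tau)$ with $\tau\ge0$. The product formula for a difference of cosines, together with (11), gives

$$\tfrac\tau2\max(\tau,|\sin\varphi|)\le|x(z)-x(p)|\le\tfrac43\varrho\,(|\sin\varphi|+2\sqrt\delta).$$

With $\epsilon=c_1/4$, this implies $\tau\le\epsilon\sqrt\delta+8\varrho/\epsilon$. Also $|q(z)|\le e^{j\tau}$. Apply Cauchy's estimate with $\varrho=\epsilon l/(8j)$, and use $\binom{sj}l\ge(sj/l)^l$ and $l^l\ge l!$. This gives

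$$\mathbb EU^2\le\exp\{c_1j\sqrt\delta/2+C_1j/s\},\qquad C_1=500/\epsilon^2.$$

Now draw $\mathbf j$ from $\{|\mathbf j|\le k\}$ with probability $p_{\mathbf j}\propto e^{-c_1\sqrt\delta|\mathbf j|}$. Return $Z=(A_{\mathbf j}/p_{\mathbf j})\prod U_{bb'}$, using independent votes for the factors.

This estimator uses at most $sk$ votes and has cost at most $C's$. Its bias is at most $C'e^{-c_1k\sqrt\delta/2}$, and

$$\mathbb EZ^2\le C'\sum_{|\mathbf j|\le k}\exp\{(C_1/s-c_1\sqrt\delta/2)|\mathbf j|\}.$$

Insert it in (4). By (R4) with envelope $K|z|$, the regret from $M$ prompts is at most twice the bias plus $C'\|Z\|_2/\sqrt M$.

First take $s=\lceil4C_1/(c_1\sqrt\delta)\rceil$ and $k=\lceil L/(c_1\sqrt\delta)\rceil$. Then $sk\le C_2L/\delta$ for a constant $C_2$. The bias is $O(T^{-1/2})$, and both the cost and $\mathbb EZ^2$ are bounded. Handling the budget as in B.6 gives regret $C'T^{-1/2}$ whenever $n\ge C_2L/\delta$.

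If $n<C_2L/\delta$, take $k=\lfloor\min\{n,\sqrt{nL/(4C_1)}\}\rfloor$, $s=\lfloor n/k\rfloor$ and $M=\lfloor T/n\rfloor$. Then $C_1k/s\le L/2$, so $\mathbb EZ^2\le C'\sqrt T$. The regret is at most $C'(e^{-c\psi}+T^{-1/5})$.

Since $\psi\le L$ and $\psi\to\infty$ as $n,T\to\infty$, the factor $C'$ is absorbed in both cases by decreasing $c$. ∎
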